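\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Convergence and Fading Memory for the Dynamic Molecular Switch Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Nurdin and Nijhuis that the one-state model of a dynamic molecular switch is convergent and has fading memory. Inputs that converge in a weighted norm converge almost everywhere, so one may pass to the limit in the solution formula by dominated convergence. The argument needs no estimate of the difference between two responses and no compactness of trajectories. It covers all measurable inputs with values in a compact interval, and it removes the integrability condition that the original theorem places on the weighting function. The discrete-time theorem follows by restriction to held inputs, again for every weight.
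\end{abstract}

\section{Main}

A physical device can process temporal data reliably only if it forgets its initial state and responds similarly to inputs that have been close in the recent past. These two requirements are formalized as convergence \cite{PPWN04} and fading memory \cite{BC85}. Nurdin and Nijhuis \cite{NN25} established both for a model of the dynamic molecular switch (DMS), the synapse-like junction reported in \cite{Wang22}.

Their main result \cite[Theorem 9]{NN25} is obtained by estimating the difference between the responses to two inputs. The estimate splits this difference into two integrals, applies the mean value theorem three times and exchanges an order of integration. It is finite under an integrability condition on the weighting function. The discrete-time version \cite[Theorem 13]{NN25} has a separate proof by telescoping products. That proof needs two summability conditions, which are then removed by a theorem of Grigoryeva and Ortega \cite{GO18}.

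Fading memory, however, only asks that a certain explicit integral depend continuously on the input, and this can be checked by taking a limit under the integral sign. The resulting proof
\begin{enumerate}
\item[(i)] establishes fading memory in one paragraph, from the bound that already gives convergence,
\item[(ii)] uses only the positivity and continuity of the switching rates,
\item[(iii)] holds for every weighting function, and
\item[(iv)] serves for both continuous and discrete time.
\end{enumerate}

There are also general routes to fading memory. The closest is that of \'Alvarez-L\'opez, Ortega and Rossmannek \cite[Proposition 3.1]{AOR26}, who deduce it from the uniqueness and uniform boundedness of past solutions and apply their criteria to state-affine systems, among others. They extract convergent subsequences of trajectories by the Arzel\`a--Ascoli theorem and a diagonal argument, pass to the limit in the integral equation, and identify the limit by uniqueness. They also note that all monotone weights define the same topology on their inputs, so for continuous inputs and monotone weights (iii) already follows from their work. Their setting excludes discontinuous inputs, such as pulses and held signals, which the theorem of \cite{NN25} includes. The proof below is also sequential, but it needs only the passage to the limit. Bainier, Chaillet, Sepulchre and Franci \cite{BCSF26} derive fading memory from incremental input-to-state stability. That route calls for an incremental estimate followed by their general theorem, and it provides the existence of a suitable weight.

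The ingredients used here are classical. Continuous dependence of a trajectory on a finite interval under bounded, almost everywhere convergence of the input is standard in control theory \cite[Ch.~2]{Sontag98}, and the convergence half of the proof is the usual variation of constants argument, as in \cite{NN25}. The contribution of this paper is to observe that these elementary ideas, applied directly to the solution formula, give the whole theorem. No result of the works cited above is used in the proofs.

\section{Results}
\label{sec:results}

This section recalls the model and the definitions, and states the results. The proofs are in \S\ref{sec:methods}.

\textbf{Notation.} We write $\mathbb{R}_-=(-\infty,0]$ and $\mathbb{Z}_-=\mathbb{Z}\cap\mathbb{R}_-$. The value of a signal $V$ at time $t$ is $V_t$. In both continuous and discrete time, $\sigma_t$ is the shift $(\sigma_tV)_s=V_{s+t}$ and $\Pi_-$ is the restriction to non-positive times. Throughout, $\mathcal{D}=[a,b]$ is an arbitrary compact interval, and ``a.e.'' refers to Lebesgue measure.

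\subsection{Mathematical model of the switch}

Under a bias voltage $V$, the probability $P$ of the on-state (written $P^{AB}$ in \cite{NN25}) obeys
\begin{equation}
\dot P_t=k_{01}(V_t)-K(V_t)P_t,\qquad K=k_{01}+k_{10}. \label{eq:ode}
\end{equation}
A solution is a locally absolutely continuous function that satisfies \eqref{eq:ode} a.e. For piecewise continuous $V$ this is the usual notion. The switching rates are
\begin{equation}
k_{01}=(1-B^{AB})R_{+,1}+B^{AB}R_{+,0},\qquad
k_{10}=(1-B^{\overline{AB}})R_{-,1}+B^{\overline{AB}}R_{-,0}. \label{eq:rates}
\end{equation}
Here the proton transfer rates are the Gaussians
\[
R_{\pm,s}(v)=\frac{\gamma}{2}\sqrt{\frac{\pi k_BT}{\lambda}}
\exp\left(-\frac{(v-E_{PT}-(1-s)\chi\pm\lambda)^2}{4k_BT\gamma_s}\right),\qquad s\in\{0,1\},
\]
with $\gamma_1=\gamma$ and $\gamma_0=\kappa\gamma$. The average bridge population in the state $j\in\{AB,\overline{AB}\}$ is
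\begin{equation}
B^j(v)=\int_{\mathbb{R}}\big[\theta_jf(E+v/2)+(1-\theta_j)f(E-v/2)\big]\,
\rho_j\big(E-E_j-(\eta-1/2)v\big)\,dE, \label{eq:bridge}
\end{equation}
where
\[
f(E)=\frac{1}{1+e^{E/(k_BT)}},\qquad
\rho_j(x)=\frac{\gamma^j/(2\pi)}{x^2+(\gamma^j/2)^2},\qquad
\theta_j=\frac{\gamma^j_L}{\gamma^j}.
\]
The constants $\gamma,\kappa,\lambda,k_BT$ are positive and $E_{PT},E_j,\chi,\eta$ are real. The tunneling rates $\gamma_L^j,\gamma_R^j$ are non-negative, with $\gamma^j=\gamma_L^j+\gamma_R^j>0$. These formulae enter only through the next lemma.

\begin{lemma}\label{lem:rates}
The rates $k_{01}$ and $k_{10}$ are strictly positive and Lipschitz continuous on $\mathbb{R}$.
\end{lemma}

In particular, $\nu=\min_{\mathcal{D}}K$ is positive and $C=\max_{\mathcal{D}}K$ is finite. For a measurable input $V$ with values in $\mathcal{D}$ and any two times $t,\tau$ in its domain, put
\[
\Phi_{t,\tau}=\Phi_{t,\tau}(V)=\exp\left(-\int_\tau^tK(V_s)\,ds\right).
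\]

\subsection{Convergence and fading memory in continuous time}

The definitions are those adopted in \cite{NN25}.

\begin{definition}
The system \eqref{eq:ode} is convergent if, for each bounded piecewise continuous input on $\mathbb{R}$, it has exactly one solution $\overline{P}$ that is bounded on $\mathbb{R}$, and the solution with $P_{t_0}=p$ satisfies $P_t\to\overline{P}_t$ as $t_0\to-\infty$, for all fixed $p,t\in\mathbb{R}$.
\end{definition}

A weighting function is a piecewise continuous $w:\mathbb{R}_-\to(0,1]$ that tends to $0$ at $-\infty$. Let $\mathscr{S}(\mathbb{R}_-,\mathcal{D})$ be the set of measurable signals $\mathbb{R}_-\to\mathcal{D}$, identified when equal a.e., and let $\|V\|_w=\operatorname*{ess\,sup}_{t\le0}w_t|V_t|$.

\begin{definition}\label{def:FM}
A map $F:\mathscr{S}(\mathbb{R}_-,\mathcal{D})\to\mathbb{R}$ is a fading memory functional for $w$ if it is continuous in the metric $\|V-V'\|_w$. Its fading memory filter sends a measurable $V:\mathbb{R}\to\mathcal{D}$ to the signal $U_F(V)_t=F(\Pi_-\sigma_tV)$.
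\end{definition}

\begin{theorem}\label{thm:CT}
The DMS model \eqref{eq:ode} is convergent. For every measurable $V:\mathbb{R}\to\mathcal{D}$, its unique bounded solution on $\mathbb{R}$ is
\begin{equation}
\overline{P}_t=\int_{-\infty}^t\Phi_{t,\tau}\,k_{01}(V_\tau)\,d\tau. \label{eq:Pbar}
\end{equation}
For every weighting function $w$,
\[
F(V)=\int_{-\infty}^0\Phi_{0,\tau}\,k_{01}(V_\tau)\,d\tau
\]
is a fading memory functional on $\mathscr{S}(\mathbb{R}_-,\mathcal{D})$, and its filter is $U_F(V)=\overline{P}$.
\end{theorem}

This is \cite[Theorem 9]{NN25} without the hypothesis $\int_{-\infty}^0e^{\nu\tau}w_\tau^{-1}\,d\tau<\infty$.

\begin{remark}\label{rem:complement}
The statement in \cite{NN25} has $k_{10}$ in the integrand of $F$, while its proof defines $F$ with $k_{01}$. Theorem \ref{thm:CT} covers both. Indeed, $\partial_\tau\Phi_{t,\tau}=\Phi_{t,\tau}K(V_\tau)$ a.e., so $\int_{-\infty}^t\Phi_{t,\tau}K(V_\tau)\,d\tau=1$, and the functional with $k_{10}$ is $1-F$. The same identity gives $0\le\overline{P}_t\le1$.
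\end{remark}

\subsection{Convergence and fading memory in discrete time}

Fix a sampling period $T_s>0$. A sequence $\widetilde V$ on $\mathbb{Z}$ or $\mathbb{Z}_-$ defines the held signal $(H\widetilde V)_t=\widetilde V_{\lfloor t/T_s\rfloor}$ on $\mathbb{R}$ or $\mathbb{R}_-$, respectively. The discrete-time model of \cite{NN25} is the recursion obeyed by the samples $\widetilde P_k=P_{kT_s}$ of solutions of \eqref{eq:ode} with this input:
\begin{equation}
\widetilde P_{k+1}=\widetilde\Phi_k\widetilde P_k+G(\widetilde V_k),\qquad
\widetilde\Phi_k=e^{-K(\widetilde V_k)T_s},\qquad
G(v)=k_{01}(v)\int_0^{T_s}e^{-K(v)s}\,ds. \label{eq:DT}
\end{equation}
A weighting sequence is a map $\widetilde w:\mathbb{Z}_-\to(0,1]$ that tends to $0$ at $-\infty$. Fading memory functionals and filters are defined as in Definition \ref{def:FM}, with $\mathcal{D}$-valued sequences and the norm $\|\widetilde V\|_{\widetilde w}=\sup_{k\le0}\widetilde w_k|\widetilde V_k|$.

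\begin{corollary}\label{cor:DT}
For every $\widetilde V:\mathbb{Z}\to\mathcal{D}$, the recursion \eqref{eq:DT} has exactly one solution $Q$ that is bounded on $\mathbb{Z}$, and any solution $\widetilde P$ starting at time $k_0$ satisfies
\begin{equation}
|\widetilde P_k-Q_k|\le e^{-\nu T_s(k-k_0)}|\widetilde P_{k_0}-Q_{k_0}|,\qquad k\ge k_0. \label{eq:DT-conv}
\end{equation}
For every weighting sequence $\widetilde w$,
\[
\widetilde F(\widetilde V)=\sum_{k=-\infty}^0\left(\prod_{l=k}^{-1}\widetilde\Phi_l\right)G(\widetilde V_{k-1}),
\]
where the empty product is $1$, is a fading memory functional, and its filter is $U_{\widetilde F}(\widetilde V)=Q$.
\end{corollary}

The first assertion is the uniform convergence property of \cite{NN25} on the class of $\mathcal{D}$-valued inputs, with the $\mathcal{KL}$ function $\beta(r,k)=re^{-\nu T_sk}$. The corollary thus gives \cite[Theorem 13 and Corollary 14]{NN25} together.

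\subsection{A quantitative complement}

The proofs in \cite{NN25} also yield Lipschitz bounds, although these are not part of the theorems stated there. Bounds of the same form follow from the usual device in incremental stability of subtracting two state equations (cf.\ \cite{Angeli02}). They are not needed for the results above.

\begin{proposition}\label{prop:Lip}
Let $L$ be a common Lipschitz constant of $k_{01}$ and $k_{10}$ on $\mathcal{D}$. For all $V,V'\in\mathscr{S}(\mathbb{R}_-,\mathcal{D})$,
\begin{equation}
|F(V)-F(V')|\le L\int_{-\infty}^0e^{\nu\tau}|V_\tau-V'_\tau|\,d\tau. \label{eq:Lip}
\end{equation}
Hence $F$ and $\widetilde F$ are Lipschitz in the weighted norms, with respective constants
\[
L\int_{-\infty}^0\frac{e^{\nu\tau}}{w_\tau}\,d\tau
\qquad\text{and}\qquad
LT_s\sum_{k=-\infty}^0\frac{e^{-|k|\nu T_s}}{\widetilde w_{k-1}},
\]
whenever these are finite.
\end{proposition}

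\section{Discussion}

The conditions on the weights in \cite{NN25} come from proving Lipschitz continuity, which is more than fading memory requires. It is suggested after Theorem 9 of that paper that continuity might be lost when the weight decays too quickly. Theorem \ref{thm:CT} shows that this does not happen. Since the inputs are confined to $\mathcal{D}$, the decay of $\Phi$ controls the remote past by itself, and the only property of the weight that matters is its positivity.

The proof shows somewhat more, namely that $F$ is sequentially continuous under a.e.\ convergence of $\mathcal{D}$-valued inputs. This is relevant to a device driven by rectangular pulses. If the timing errors of the pulse edges tend to zero, the inputs converge a.e., although in general not in a weighted supremum norm. The responses of the switch therefore still converge.

Finally, the proofs of Theorem \ref{thm:CT} and Corollary \ref{cor:DT} apply unchanged to any pair of positive continuous rates, including non-differentiable rates fitted to data. They do rely on the explicit solution formula. For recurrent networks of switches, where such a formula is generally unavailable, the methods of \cite{AOR26,BCSF26} remain the natural starting point.

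\section{Methods}
\label{sec:methods}

Besides the calculus of absolutely continuous functions, the only tool is Lebesgue's dominated convergence theorem: if measurable functions $g_n$ on an interval converge a.e.\ to $g$, and $|g_n|\le h$ for a single integrable $h$, then $\int g_n\to\int g$.

\subsection{Proof of Lemma \ref{lem:rates}}

The substitution $x=E-E_j-(\eta-1/2)v$ turns \eqref{eq:bridge} into
\[
B^j(v)=\int_{\mathbb{R}}\big[\theta_jf(x+E_j+\eta v)+(1-\theta_j)f(x+E_j+(\eta-1)v)\big]\rho_j(x)\,dx.
\]
The function $f$ is Lipschitz with values in $[0,1]$. So is $B^j$, because $\theta_j\in[0,1]$ and $\rho_j$ is a (Cauchy) probability density. By \eqref{eq:rates}, each rate is then a convex combination, with Lipschitz coefficients, of two Gaussians. Gaussians are positive, bounded and Lipschitz, and the lemma follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:CT}}

Since $\nu\le K\le C$ and $0<k_{01}\le K$ on $\mathcal{D}$, every measurable $\mathcal{D}$-valued input satisfies
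\begin{equation}
0<\Phi_{t,\tau}\le e^{-\nu(t-\tau)},\qquad
0<\Phi_{t,\tau}\,k_{01}(V_\tau)\le Ce^{-\nu(t-\tau)}\qquad(\tau\le t). \label{eq:dom}
\end{equation}

\emph{Convergence.} By \eqref{eq:dom}, the integral \eqref{eq:Pbar} exists and lies in $[0,C/\nu]$. The product rule applied to $\overline{P}_t=\Phi_{t,0}\int_{-\infty}^t\Phi_{0,\tau}k_{01}(V_\tau)\,d\tau$ shows that $\overline{P}$ solves \eqref{eq:ode}. Hence $P$ is a solution exactly when $z=P-\overline{P}$ solves $\dot z_t=-K(V_t)z_t$, that is, when
\[
P_t-\overline{P}_t=\Phi_{t,t_0}\,(P_{t_0}-\overline{P}_{t_0}).
\]
As $t_0\to-\infty$, the right side tends to $0$ provided that $P_{t_0}$ stays bounded. For a fixed initial value $P_{t_0}=p$ this gives $P_t\to\overline{P}_t$, and for a solution $P$ bounded on $\mathbb{R}$ it gives $P=\overline{P}$. Every bounded input takes values in some $\mathcal{D}$, so the model is convergent. Shifting the variables of integration by $t$ in \eqref{eq:Pbar} gives $\overline{P}_t=F(\Pi_-\sigma_tV)$.

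\emph{Fading memory.} Let $\|V^n-V\|_w\to0$ in $\mathscr{S}(\mathbb{R}_-,\mathcal{D})$. Outside a countable union of null sets, $|V^n_s-V_s|\le\|V^n-V\|_w/w_s$ for all $n$, so $V^n\to V$ a.e. The rates are continuous, so for each $\tau\le0$ dominated convergence on $[\tau,0]$, with the bound $C$, gives
\[
\int_\tau^0K(V^n_s)\,ds\to\int_\tau^0K(V_s)\,ds.
\]
Therefore $\Phi_{0,\tau}(V^n)k_{01}(V^n_\tau)\to\Phi_{0,\tau}(V)k_{01}(V_\tau)$ for a.e.\ $\tau\le0$. Dominated convergence on $\mathbb{R}_-$, with the bound $Ce^{\nu\tau}$ from \eqref{eq:dom}, now gives $F(V^n)\to F(V)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:DT}}

Let $\overline{P}$ be the bounded solution of \eqref{eq:ode} for the input $H\widetilde V$. Then $Q_k=\overline{P}_{kT_s}$ is a bounded solution of \eqref{eq:DT}. Each step of \eqref{eq:DT} multiplies the difference of two solutions by $\widetilde\Phi_k\in(0,e^{-\nu T_s}]$. This gives \eqref{eq:DT-conv}, and letting $k_0\to-\infty$ shows that there is no other bounded solution.

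The $k$th term of $\widetilde F(\widetilde V)$ is the part of the integral $F(H\widetilde V)$ over $[(k-1)T_s,kT_s)$. Thus $\widetilde F=F\circ H$, and $Q_k=F(\Pi_-\sigma_{kT_s}H\widetilde V)=\widetilde F(\Pi_-\sigma_k\widetilde V)$. If $\|\widetilde V^n-\widetilde V\|_{\widetilde w}\to0$, then $\widetilde V^n_k\to\widetilde V_k$ for each $k\le0$, so $H\widetilde V^n\to H\widetilde V$ pointwise. The last paragraph of the preceding proof used the norm only to obtain a.e.\ convergence, so it gives $\widetilde F(\widetilde V^n)\to\widetilde F(\widetilde V)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:Lip}}

Let $\overline{P}$ and $\overline{P}'$ be given on $\mathbb{R}_-$ by \eqref{eq:Pbar} for the inputs $V$ and $V'$. Their difference $z=\overline{P}-\overline{P}'$ satisfies $\dot z_t=-K(V_t)z_t+r_t$ a.e., where
\[
r_t=(1-\overline{P}'_t)\big(k_{01}(V_t)-k_{01}(V'_t)\big)-\overline{P}'_t\big(k_{10}(V_t)-k_{10}(V'_t)\big).
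\]
By Remark \ref{rem:complement}, $\overline{P}'_t\in[0,1]$, so $|r_t|\le L|V_t-V'_t|$. The function $\Phi_{0,t}(V)z_t$ has derivative $\Phi_{0,t}(V)r_t$ a.e., and it tends to $0$ as $t\to-\infty$ because $z$ is bounded. Hence
\[
F(V)-F(V')=z_0=\int_{-\infty}^0\Phi_{0,\tau}(V)\,r_\tau\,d\tau,
\]
and \eqref{eq:Lip} follows from \eqref{eq:dom}. The constant for $F$ comes from $|V_\tau-V'_\tau|\le\|V-V'\|_w/w_\tau$ a.e. For $\widetilde F$, apply \eqref{eq:Lip} to held inputs. On $[(k-1)T_s,kT_s)$ the integrand is at most $e^{-|k|\nu T_s}\|\widetilde V-\widetilde V'\|_{\widetilde w}/\widetilde w_{k-1}$, and integrating and summing over $k\le0$ completes the proof. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{PPWN04}
A.~Pavlov, A.~Pogromsky, N.~van de Wouw, and H.~Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' \emph{Systems \& Control Letters}, vol.~52, pp.~257--261, 2004.

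\bibitem{BC85}
S.~Boyd and L.~O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Transactions on Circuits and Systems}, vol.~32, no.~11, pp.~1150--1161, 1985.

\bibitem{NN25}
H.~I. Nurdin and C.~A. Nijhuis, ``A solvable molecular switch model for stable temporal information processing,'' arXiv:2508.15451, 2025.

\bibitem{Wang22}
Y.~Wang \emph{et al.}, ``Dynamic molecular switches with hysteretic negative differential conductance emulating synaptic behaviour,'' \emph{Nature Materials}, vol.~21, pp.~1403--1411, 2022.

\bibitem{GO18}
L.~Grigoryeva and J.-P. Ortega, ``Echo state networks are universal,'' \emph{Neural Networks}, vol.~108, pp.~495--508, 2018.

\bibitem{AOR26}
A.~\'Alvarez-L\'opez, J.-P. Ortega, and F.~Rossmannek, ``Echo states, synchronization, and universality for continuous-time recurrent neural networks,'' arXiv:2612.30242, 2026.

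\bibitem{BCSF26}
G.~Bainier, A.~Chaillet, R.~Sepulchre, and A.~Franci, ``State-space fading memory,'' arXiv:2603.23814, 2026.

\bibitem{Sontag98}
E.~D. Sontag, \emph{Mathematical Control Theory: Deterministic Finite Dimensional Systems}, 2nd~ed. New York: Springer, 1998.

\bibitem{Angeli02}
D.~Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Transactions on Automatic Control}, vol.~47, no.~3, pp.~410--421, 2002.

\end{thebibliography}

\end{document}
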